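# A SMOOTHED $n^{O(\log\log n)}$ TERMINATION BOUND FOR LOCAL MAX-CUT AND FOR A CLASS OF POLYHEDRAL DC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many steps descent methods need to stop exactly, without a tolerance, on randomly perturbed nonconvex problems. The objective is a sum of univariate terms and of bilinear terms along the edges of an arbitrary graph with $n$ vertices and maximum degree $\Delta$. Each variable takes at most $q$ values in $[-1,1]$, which are at least $\kappa$ apart. The edge weights are independent, lie in $[-1,1]$, and have densities at most $\phi$. We prove that the longest path of exact coordinate minimization has expected length at most $\phi\kappa^{-2}n^8(q\Delta)^{O(\log\log n)}$. The bound carries over to the DC algorithm for polyhedral differences of convex (DC) functions whose first component is separable and whose second component is a sum of ridge functions. For the FLIP method for local Max-Cut, it improves the bound $\phi n^{O(\sqrt{\log n})}$ to $\phi n^{O(\log\log n)}$. It also extends the degrees for which a polynomial bound is known from $O(\log n)$ to $n^{O(1/\log\log n)}$. A polynomial bound for all graphs is not obtained. The main tool is an entropy inequality which gains from every repetition of an unlikely event, even when the repetitions are completely dependent.

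**Key words.** DC programming, polyhedral functions, finite termination, smoothed analysis, local Max-Cut, entropy

**AMS subject classifications.** 90C26, 90C27, 68Q25, 68W40

## 1. Introduction.

A function is called DC if it is a difference of two convex functions. Local methods for minimizing such functions exploit the two components separately. The oldest of them is the DC algorithm [15], which linearizes the second component and minimizes the resulting convex function. More recent methods aim at stronger optimality conditions than the criticality which the DC algorithm guarantees [8, 11, 14].

Polyhedral structure plays a special role in the analysis of these methods. Joki et al. [11] assume that the subdifferentials of both components are polytopes, and prove that their double bundle method stops after finitely many steps at an approximate Clarke stationary point. Their argument, like later complexity results [12], shows that each step decreases the objective by an amount determined by the tolerances. It gives no bound when the tolerances vanish. For polyhedral components, on the other hand, the DC algorithm stops without any tolerance [15]. This raises the question of how long exact termination takes.

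In the worst case it takes exponentially long, even for very simple components. When $-\boldsymbol b^T\boldsymbol x-\|W\boldsymbol x+\boldsymbol b\|_1$ is minimized over the cube $[-1,1]^n$ and $W$ is symmetric, the DC algorithm performs the synchronous dynamics of a threshold network, which can have exponentially long transients [10]. The sequential version of these dynamics is the FLIP method for local Max-Cut, a PLS-complete problem [17]. In practice, however, both methods stop quickly. Smoothed analysis [19] seeks to explain this by allowing an arbitrary structure and perturbing the numerical data.

The smoothed complexity of FLIP has been studied extensively. Let the graph have $n$ vertices, and let the edge weights be independent, lie in $[-1,1]$, and have densities at most $\phi$. Polynomial bounds are known for complete graphs [2, 3], for maximum degree $O(\log n)$ [6, 9], and for arboricity $O(\log^{1-c}n)$ with $c>0$ [18]. For arbitrary graphs, Etscheid and Röglin [7] proved the bound $\phi n^{O(\log n)}$. Chen et al. [4] improved it to $\phi n^{O(\sqrt{\log n})}$, which to our knowledge is the best bound to date. Whether a polynomial bound holds for all graphs is a well-known open problem [2, 4]. It fails if three vertices may be moved at once [13].

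In this paper, we prove the bound

$$\phi\,\kappa^{-2}\,n^{8}\,(q\Delta)^{O(\log\log n)}$$

on the expected length of the longest path of exact coordinate minimization. The objective consists of arbitrary univariate terms and of bilinear terms with random weights as above, on a graph of maximum degree $\Delta$. Each variable takes at most $q$ values in $[-1,1]$, which are at least $\kappa$ apart. The starting point and the pivoting rule may be selected after the weights are drawn.

For FLIP, this gives $\phi n^{O(\log\log n)}$ on every graph and a polynomial bound whenever $\Delta\le n^{O(1/\log\log n)}$. The general bound also applies to the DC algorithm when both components are polyhedral, the first is separable, and the second is a sum of ridge functions. If the offsets of the ridge functions are perturbed as well, the final point is almost surely a local minimizer. We do not settle the polynomial bound for all graphs, and we make no claim about bundle methods.

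The proof starts from an observation of [7]: two moves of one variable with small gains impose an unlikely condition on its weights. Earlier bounds for arbitrary graphs count linearly independent conditions of this kind. We show that dependent conditions can be counted too. Once the weights are known, every repetition of a condition restricts the possible sequences of moves, and these restrictions add up along a tree of time intervals. We then construct $O(\log\log n)$ trees which together capture a constant fraction of all moves.

Section 2 describes the problems and the perturbation model. In section 3, we explain where the usual union bound loses. The entropy inequality and the trees are presented in section 4, and the main theorem is proved in section 5. Section 6 gives the consequences for the DC algorithm and for FLIP, and section 7 concludes the paper.

## 2. Preliminaries.

Consider the DC problem

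$$\begin{cases}\text{minimize} & f(\boldsymbol x)=f_1(\boldsymbol x)-f_2(\boldsymbol x)\\ \text{subject to} & \boldsymbol x\in\mathbb R^{n_1},\end{cases}\tag{1}$$

with the components

$$f_1(\boldsymbol x)=\sum_{j=1}^{n_1}\varphi_j(x_j),\qquad f_2(\boldsymbol x)=\sum_{i=1}^{n_2}\psi_i\big((W\boldsymbol x)_i+b_i\big).$$

The functions $\varphi_j,\psi_i:\mathbb R\to\mathbb R$ are convex and piecewise affine with finitely many pieces. Let $X_j$ be the set of breakpoints of $\varphi_j$ and $Y_i$ the set of slopes of $\psi_i$, so that

$$\psi_i(s)=\max_{y\in Y_i}\{ys-\gamma_i(y)\}$$

for suitable numbers $\gamma_i(y)$. The matrix $W$ vanishes outside a prescribed pattern with at most $\Delta$ positions in each row and column. We require that the leftmost slope of each $\varphi_j$ is less than $-\Delta$ and that its rightmost slope is greater than $\Delta$. Box constraints can be put in this form by an exact penalty.

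A point $\boldsymbol x$ is *critical* if $\partial f_1(\boldsymbol x)\cap\partial f_2(\boldsymbol x)\ne\emptyset$. Every local minimizer is Clarke stationary, and every Clarke stationary point is critical, but the converses fail [11].

We treat (1) as a special case of a problem on a graph. Let $(V,E)$ be a simple graph with $n\ge4$ vertices and degrees at most $\Delta$, where $1\le\Delta\le n$. We write $u\sim v$ for adjacent vertices. Each vertex $v$ has a finite nonempty set $A_v$ and an arbitrary function $g_v:A_v\to\mathbb R$. For $\boldsymbol z\in\prod_vA_v$, let

$$F(\boldsymbol z)=\sum_{v\in V}g_v(z_v)-\sum_{\{u,v\}\in E}w_{uv}z_uz_v. \tag{2}$$

*Assumption* A1. Each set $A_v$ lies in $[-1,1]$ and has at most $q$ elements, where $q\ge2$. Distinct elements differ by at least $\kappa\in(0,2]$.

*Assumption* A2. The weights $w_{uv}$, $\{u,v\}\in E$, are independent random variables in $[-1,1]$ with densities bounded by $\phi$.

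The *field* at $v$ is $h_v(\boldsymbol z)=\sum_{u\sim v}w_{uv}z_u$. A *best response* of $v$ is a minimizer of $g_v(\alpha)-h_v(\boldsymbol z)\alpha$ over $\alpha\in A_v$. A *move* $(v,\alpha,\beta)$ replaces the value $z_v=\alpha$, which is not a best response, by a best response $\beta$. It decreases $F$ by the *gain*

$$(\beta-\alpha)\big(h_v(\boldsymbol z)-\theta_v(\alpha,\beta)\big)>0,\qquad\text{where}\quad \theta_v(\alpha,\beta)=\frac{g_v(\beta)-g_v(\alpha)}{\beta-\alpha}. \tag{3}$$

A *descent path* is a sequence of successive moves from any starting point. It is *$\varepsilon$-slow* if all its gains are at most $\varepsilon$. We denote by $T$ the largest number of moves in a descent path. Thus, $T$ is a function of the weights, and $T<q^n$.

Problem (1) corresponds to the bipartite graph of the pattern of $W$, with $n=n_1+n_2$, the sets $X_j$ and $Y_i$, and

$$F(\boldsymbol x,\boldsymbol y)=\sum_j\varphi_j(x_j)+\sum_i\big(\gamma_i(y_i)-b_iy_i\big)-\boldsymbol y^TW\boldsymbol x. \tag{4}$$

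We say that (1) satisfies Assumptions A1 and A2 if (4) does.

Finally, $H$ denotes the Shannon entropy with natural logarithms. We use two standard facts [5]. Applying a function to a random variable does not increase its entropy. Moreover, if $R$ takes values in a finite set and $Q$ is a positive function on this set, then

$$H(R)\le\mathbb E\ln\frac1{Q(R)}+\ln\sum_rQ(r). \tag{5}$$

## 3. Drawbacks of the union bound.

A very long descent path contains a long slow part. Therefore, our task is to show that long slow paths are unlikely. The following lemma adapts the cancellation argument of [7] to our setting.

LEMMA 3.1. *Let Assumption* A1 *hold. Let $(v,\alpha,\beta)$ and $(v,\alpha',\beta')$ be consecutive moves of the vertex $v$ on an $\varepsilon$-slow path, made at the points $\boldsymbol z$ and $\boldsymbol z'$. Set $\delta_u=z'_u-z_u$. Then $|\delta_u|\ge\kappa$ for some $u\sim v$, and*

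$$\Big|\sum_{u\sim v}w_{uv}\delta_u-\theta_v(\alpha',\beta')+\theta_v(\alpha,\beta)\Big|\le\frac{2\varepsilon}{\kappa}. \tag{6}$$

*Proof.* The value $\beta=\alpha'$ is a best response at $\boldsymbol z$ but not at $\boldsymbol z'$. Hence, some neighbor of $v$ has different values at these points, and the difference is at least $\kappa$. By (3), each of the two fields is within $\varepsilon/\kappa$ of the corresponding threshold $\theta_v$. Subtraction gives (6). □

Condition (6) is determined by the part of the path between the two moves, and it has probability $O(\phi\varepsilon/\kappa^2)$. Specifying a move costs a factor polynomial in $n$ and $q$ in a union bound. If a part of the path with $m$ moves yields $r$ linearly independent conditions, one is thus led to a bound with the exponent $O(m/r)$. The next example shows that using one condition per vertex leaves this ratio large.

*Example* 3.2. Take the vertices $(j,i)$, where $0\le j<s$ and $0\le i<2^j$, so that $n=2^s-1$. In round $\rho=0,1,2,\dots$, let the vertices $(j,\rho\bmod2^j)$ move in the order $j=0,\dots,s-1$. A vertex $(j,i)$ occurs twice among $m$ consecutive moves only if $2^js<m$. Therefore, fewer than $2m/s$ vertices occur twice, whichever part of the sequence is selected.

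The analysis in [4] reduces this loss by selecting subsequences and finding several independent conditions per vertex. We use instead the fact that almost every move in a long sequence produces a condition (6). Most of these conditions may be repetitions, which are of no use in a union bound.

## 4. Bounding the probability of repeated events.

In this section, we prove an inequality which takes repetitions into account. An *interval tree* on $\{1,\dots,\ell\}$ is a rooted binary tree whose nodes are intervals of integers. Its root is $\{1,\dots,\ell\}$, its leaves are the singletons, and each inner node is the disjoint union of its two children. For a word $\omega$ of length $\ell$, we denote by $\omega_I$ its subword on the interval $I$.

THEOREM 4.1. *Let $Z_1,\dots,Z_n$ be independent random vectors, $\Sigma$ a finite alphabet, $\mathcal T$ an interval tree on $\{1,\dots,\ell\}$, $k\ge1$ an integer, and $\eta>0$. For each index $v$ and each word $\pi$ over $\Sigma$ of length at most $\ell$, let $B_v(\pi)$ be a measurable set with $\mathbb P(Z_v\in B_v(\pi))\le\eta$.*

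*Let $p$ be the probability that there exist a word $\omega\in\Sigma^\ell$ and a set $\mathcal M$ of $k$ pairs $(v,I)$, with $I$ an inner node of $\mathcal T$, such that*

(i) *$Z_v\in B_v(\omega_I)$ for every $(v,I)\in\mathcal M$;*

(ii) *the nodes paired with the same index $v$ are pairwise disjoint.*

*Then*

$$p\le n^2\eta\,\big(e^2|\Sigma|\big)^{\ell/k}.$$

*Proof.* Only finitely many sets $B_v(\pi)$ occur. Replacing $Z_v$ by the list of those containing it, we may assume that $Z_v$ takes finitely many values, each with a positive probability $\mu_v(\cdot)$. We may also assume that $p>0$.

On the event in the statement, select $(\omega,\mathcal M)$ as a function of $(Z_1,\dots,Z_n)$. For the rest of the proof, $\mathbb P$, $\mathbb E$, and $H$ refer to the distribution conditioned on this event, whereas $\mu_v$ remains the original law. For every fixed set $S$ of indices and fixed values $\zeta_v$, we have

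$$\mathbb P(Z_v=\zeta_v\ \text{for all }v\in S)\le\frac1p\prod_{v\in S}\mu_v(\zeta_v). \tag{7}$$

For a node $I$, define

$$M_I=\{v\mid(v,I)\in\mathcal M\},\qquad V_I=\bigcup_{J\in\mathcal T,\,J\subseteq I}M_J,\qquad R_I=\big(\omega_I,\,V_I,\,(Z_v)_{v\in V_I}\big).$$

Write $\lambda(S)=\sum_{v\in S}\ln(1/\mu_v(Z_v))$ and introduce the potential

$$\Phi(I)=H(R_I)-\mathbb E\,\lambda(V_I).$$

At a leaf, $V_I$ is empty and $\Phi(I)\le\ln|\Sigma|$. At the root, (7) gives $\Phi(I)\ge\ln p$.

Let $I$ be an inner node with the children $I'$ and $I''$, and set $S_I=V_{I'}\cap V_{I''}$. We claim that

$$\Phi(I)\le\Phi(I')+\Phi(I'')+2+\mathbb E|S_I|\,\ln\frac np+\mathbb E|M_I|\,\ln(n\eta). \tag{8}$$

To prove this, consider the random variable

$$R=\big(R_{I'},\,R_{I''},\,M_I,\,(Z_v)_{v\in M_I}\big),$$

which determines $R_I$. Its values are among the tuples $(r',r'',M,(\tau_v)_{v\in M})$ of the following form:

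- $r'=(\pi',V',(\zeta_v)_{v\in V'})$ and $r''=(\pi'',V'',(\zeta_v)_{v\in V''})$ are possible values of $R_{I'}$ and $R_{I''}$ which assign the same values $\zeta_v$ on $S=V'\cap V''$;
- $M$ is a set of indices, and $\tau_v\in B_v(\pi'\pi'')$ for $v\in M$.

On these tuples, define

$$Q=\mathbb P(R_{I'}=r')\,\mathbb P(R_{I''}=r'')\prod_{v\in S}\frac{p}{n\,\mu_v(\zeta_v)}\prod_{v\in M}\frac{\mu_v(\tau_v)}{n\eta}.$$

We estimate the sum of $Q$. For fixed $r'$ and $r''$, the sum of the last product over $M$ and $(\tau_v)$ is at most $(1+1/n)^n\le e$.

Next, fix $r'$ and $S\subseteq V'$, and consider the admissible values $r''$ with $V'\cap V''=S$. The events $R_{I''}=r''$ are disjoint, and each implies that $Z_v=\zeta_v$ on $S$. Their probabilities therefore sum to at most $p^{-|S|}\prod_{v\in S}\mu_v(\zeta_v)$. This follows from (7) if $S\ne\emptyset$ and is trivial otherwise. Consequently,

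$$\sum Q\le e\sum_{r'}\mathbb P(R_{I'}=r')\sum_{S\subseteq V'}n^{-|S|}\le e^2.$$

Inequality (5) now yields

$$H(R_I)\le H(R)\le H(R_{I'})+H(R_{I''})+2+\mathbb E\Big[|S_I|\ln\frac np-\lambda(S_I)+|M_I|\ln(n\eta)+\lambda(M_I)\Big].$$

By (ii), the set $M_I$ is disjoint from $V_{I'}\cup V_{I''}$. Hence,

$$\lambda(V_I)=\lambda(V_{I'})+\lambda(V_{I''})-\lambda(S_I)+\lambda(M_I),$$

and (8) follows.

It remains to sum (8) over the $\ell-1$ inner nodes. We have $\sum_I|M_I|=k$. If $v$ is paired with $k_v\ge1$ nodes, then the paths from these nodes to the root form a tree with $k_v$ leaves. This tree has $k_v-1$ branching nodes, and they are exactly the nodes $I$ with $v\in S_I$. Thus, $\sum_I|S_I|\le k-1$. Since $\ln(n/p)\ge0$, we obtain

$$\ln p\le\ell\ln|\Sigma|+2\ell+(k-1)\ln\frac np+k\ln(n\eta).$$

This implies $k\ln p\le\ell\ln(e^2|\Sigma|)+k\ln(n^2\eta)$, which is the assertion. □

*Remark* 4.2. The number $k$ counts pairs with multiplicity, and the events (i) belonging to one index may all coincide. The principle that information recoverable from many parts of a word must be paid for in each part is familiar from priority encoding and multilevel diversity coding [1, 16]. In Theorem 4.1, the parts are selected after the random vectors are drawn, and one vector may use parts of many different sizes.

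### 4.1. Selection of suitable trees.

To apply Theorem 4.1, we need many disjoint nodes, each containing two moves of the same vertex. For $P\subseteq\{1,\dots,\ell\}$, let $c(\mathcal T,P)$ be the largest number of pairwise disjoint nodes of $\mathcal T$ that contain exactly two elements of $P$.

The balanced tree alone is not sufficient. For $\ell=2^L$ and $P=\{1,2,4,\dots,2^L\}$, it gives $c(\mathcal T,P)=1$. We therefore use a family of Cartesian trees [21].

Let $\ell=2^L$, and let $K\ge1$ be an integer with $L\le2^K$. A *cut* is an integer $a\in\{1,\dots,\ell-1\}$, regarded as separating $a$ from $a+1$. Let $\nu(a)$ be the exponent of the largest power of two dividing $a$. Then $0\le\nu(a)<2^K$. For $r\in\{0,\dots,K\}$ and $\sigma\in\{-1,1\}$, order the cuts lexicographically by

$$\big(\lfloor\nu(a)/2^r\rfloor,\ \sigma a\big).$$

The tree $\mathcal T_{r,\sigma}$ is obtained by recursively splitting each interval at its largest cut in this order.

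LEMMA 4.3. *For every $P\subseteq\{1,\dots,\ell\}$,*

$$\sum_{r=0}^K\ \sum_{\sigma=\pm1}c(\mathcal T_{r,\sigma},P)\ge\frac{|P|-2}{3}.$$

*Proof.* Let $P=\{t_1<\dots<t_s\}$, where we may assume that $s\ge3$. For $1\le i<s$, the $i$th *gap* consists of the cuts $a$ with $t_i\le a<t_{i+1}$. Let $d_i$ be the maximum of $\nu$ on this gap. Between two distinct integers with the same value of $\nu$, there is one with a larger value. Hence, $d_i\ne d_{i+1}$.

Fix $r$ and $\sigma$. The largest cuts of the gaps are ordered in the same way as the pairs $(\lfloor d_i/2^r\rfloor,\sigma i)$. Call $i$ a *local minimum* if its pair is smaller than those of $i-1$ and $i+1$, whenever these gaps exist.

The smallest node containing $t_i$ and $t_{i+1}$ is split at a cut of the $i$th gap, and this cut is the largest in the node. If $i$ is a local minimum, the node cannot contain all cuts of an adjacent gap. It therefore meets $P$ exactly in $\{t_i,t_{i+1}\}$. The nodes obtained from different local minima are not nested, so they are disjoint. Thus, $c(\mathcal T_{r,\sigma},P)$ is at least the number of local minima.

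Let $C_r$ be the total number of local minima for the two values of $\sigma$. Divide the sequence $(\lfloor d_i/2^r\rfloor)_i$ into maximal constant runs, called *$r$-blocks*. A missing neighbor of the first or the last block is given the value $+\infty$. Call a block *low* if both neighbors have larger values, *high* if both have smaller values, and *sloping* otherwise. Low and high blocks alternate, and there is one more low block than there are high blocks.

In a low block, the first index is a local minimum for $\sigma=1$, and the last index is one for $\sigma=-1$. In a sloping block of length at least two, the index next to the larger neighbor is a local minimum for one value of $\sigma$. Let $L_r$ be the number of low $r$-blocks and $D_r$ the number of $r$-blocks of length at least two. The second local minima of the low blocks account for all high blocks, and so

$$C_r\ge2L_r\qquad\text{and}\qquad C_r\ge D_r. \tag{9}$$

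Let $N_r$ be the number of $r$-blocks. Then $N_0=s-1$ and $N_K=1$. Suppose that an $r$-block, $r\ge1$, consists of $j\ge2$ blocks of order $r-1$. Their values alternate between two consecutive integers. Among the $j-2$ inner ones, at least $(j-3)/2$ have the smaller value and are low. Hence, $j-1$ is at most two plus twice the number of low $(r-1)$-blocks in this $r$-block. Summing over such $r$-blocks and using (9), we get

$$N_{r-1}-N_r\le2L_{r-1}+2D_r\le C_{r-1}+2C_r.$$

Summation over $r=1,\dots,K$ gives $s-2\le3\sum_rC_r$. □

## 5. Length of descent paths.

In this section, we prove the main theorem. Assumptions A1 and A2 are in force throughout, and

$$K=\big\lceil\log_2\log_2(16n^2)\big\rceil.$$

### 5.1. Encoding of a slow path.

We first encode a slow path by a walk in the graph, so that the size of the alphabet depends on $\Delta$ rather than on $n$. Number the neighbors of each vertex and the elements of each set $A_v$, starting from one. Let

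$$\Sigma=\{0,1,\dots,\Delta\}\times\big(\{*\}\cup\{1,\dots,q\}^2\big).$$

A word is *read from a vertex $o$* as follows. The current vertex is initially $o$. At the current vertex $v$, the letter $(a,(i,j))$ records the triple $(v,\alpha,\beta)$, where $\alpha$ and $\beta$ are the $i$th and $j$th elements of $A_v$. The letter $(a,*)$ records nothing. In both cases, we then go to the $a$th neighbor of $v$, or stay at $v$ if $a=0$. The reading is invalid if an index is out of range or if $i=j$.

The next lemma uses the reordering of commuting moves that underlies the theory of heaps of pieces [20].

LEMMA 5.1. *Suppose that there is an $\varepsilon$-slow path with $4n^2$ moves. Then there are an $\varepsilon$-slow path with $m$ moves, $4n\le m\le4n^2$, a power of two $\ell\in[2m,4m)$, and a word $\omega\in\Sigma^\ell$ which, read from a suitable vertex, records exactly the moves of this path.*

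*Proof.* The *predecessors* of a move of $v$ are the latest earlier moves of $v$ and of each neighbor of $v$, whenever they exist. Joining each move to its predecessors gives an acyclic directed graph. Every move is reachable from the last move of its own vertex. Therefore, there is a move from which $m\ge4n$ moves, including itself, are reachable.

Run a depth-first search from this move, and list the moves in the order in which the search finishes them. In an acyclic graph, each move is then listed after all other moves reachable from it. From a move of $v$, every earlier move of $v$ and of its neighbors is reachable. Hence, all these earlier moves are listed, and any two listed moves at equal or adjacent vertices keep their original order.

Execute the list from the original starting point. When a move of $v$ is executed, the values of $v$ and of its neighbors are the same as on the original path. The list is thus a descent path with unchanged gains.

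Each step of the search passes between equal or adjacent vertices. Write a letter $(a,*)$ whenever the search advances to a new move. Write a letter $(a,(i,j))$ whenever it finishes a move and returns, taking $a=0$ at the very end. This gives $2m-1$ letters. Finally, append letters $(0,*)$ to reach the length $\ell$. □

### 5.2. Probability of a slow path.

LEMMA 5.2. *For every $\varepsilon>0$, the probability that an $\varepsilon$-slow path with $4n^2$ moves exists is at most*

$$\varepsilon\,\phi\,\kappa^{-2}n^3(q\Delta)^{2700(K+1)}.$$

*Proof.* We begin by defining the events to which Theorem 4.1 is applied. Fix a set $U\subseteq V$, and condition on the weights of all edges that do not join $U$ to $V\setminus U$. For $v\in U$, let

$$Z_v=(w_{uv})_{u\sim v,\ u\notin U}.$$

For $v\notin U$, let $Z_v$ be constant. These vectors are independent, because they involve disjoint sets of edges.

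Let $v\in U$, and read a word $\pi$ from a vertex $o$. Suppose that the reading is valid and records exactly two triples at $v$, namely $(v,\alpha,\beta)$ and then $(v,\alpha',\beta')$. For $u\sim v$, let $\delta_u$ be the sum of the increments of the triples recorded at $u$ between these two. We call $(\pi,o)$ *usable for $v$* if, in addition, $|\delta_u|\ge\kappa$ for some neighbor $u\notin U$.

For a usable pair, inequality (6) is a condition on $Z_v$. Given all weights except this particular $w_{uv}$, it confines $w_{uv}$ to an interval of length at most $4\varepsilon/\kappa^2$. Let $B_v(\pi)$ be the set of values of $Z_v$ for which (6) holds for at least one $o$ such that $(\pi,o)$ is usable. For $v\notin U$, let $B_v(\pi)=\emptyset$. Then

$$\mathbb P\big(Z_v\in B_v(\pi)\big)\le\eta,\qquad\text{where}\quad\eta=4n\phi\varepsilon\kappa^{-2}.$$

Let $\ell$ be a power of two with $2\le\ell\le16n^2$, and let $\mathcal T$ be one of the $2(K+1)$ trees of section 4.1. Denote by $\mathcal E(\ell,\mathcal T,U)$ the event of Theorem 4.1 with

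$$k=\Big\lceil\frac{\ell}{384(K+1)}\Big\rceil.$$

We have $e^2|\Sigma|\le8(\Delta+1)(q^2+1)\le(q\Delta)^7$. Applying the theorem and then averaging over the conditioned weights gives

$$\mathbb P\big(\mathcal E(\ell,\mathcal T,U)\big)\le n^2\eta\,(q\Delta)^{2688(K+1)}. \tag{10}$$

Next, fix weights for which an $\varepsilon$-slow path with $4n^2$ moves exists. Take $m$, $\ell$, and $\omega$ from Lemma 5.1, and let $P_v$ be the set of positions of $\omega$ at which moves of $v$ are recorded. By Lemma 4.3,

$$\sum_{r,\sigma}\sum_{v\in V}c(\mathcal T_{r,\sigma},P_v)\ge\frac{m-2n}3\ge\frac m6\ge\frac{\ell}{24}.$$

Hence, one tree $\mathcal T$ provides $k_0\ge\ell/(48(K+1))$ pairs $(v,I)$ such that $I$ contains exactly two moves of $v$, and the nodes paired with the same vertex are disjoint.

For each of these pairs, Lemma 3.1 gives inequality (6) and a neighbor $u$ of $v$ with $|\delta_u|\ge\kappa$. Call the pair *retained* if $v\in U$ and $u\notin U$. For a retained pair, we have $Z_v\in B_v(\omega_I)$. To see this, take as $o$ the current vertex at the beginning of $I$.

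Now select $U$ uniformly at random. Each pair is retained with probability $1/4$. The number of retained pairs is at most $k_0$ and has the mean $k_0/4$, so it is at least $k_0/8$ with probability at least $1/7$. Thus, $\mathcal E(\ell,\mathcal T,U)$ holds for at least one seventh of all sets $U$.

There are at most $2^K$ values of $\ell$, and $2(K+1)$ trees for each of them. Averaging (10) over $U$ and summing over $\ell$ and $\mathcal T$, we conclude that the probability in the lemma is at most

$$7\cdot2^K\cdot2(K+1)\cdot4n^3\phi\varepsilon\kappa^{-2}(q\Delta)^{2688(K+1)}.$$

The assertion follows since $56\cdot2^K(K+1)\le2^{6(K+1)}$ and $q\Delta\ge2$. □

### 5.3. Termination.

THEOREM 5.3. *There is an absolute constant $C$ with the following property. Let the function* (2) *be defined on a graph with $n\ge4$ vertices and degrees at most $\Delta$, and let Assumptions* A1 *and* A2 *hold. Then the length $T$ of the longest descent path satisfies*

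$$\mathbb E\,T\le\phi\,\kappa^{-2}\,n^8\,(q\Delta)^{C\log_2\log_2n}. \tag{11}$$

*Proof.* All fields are at most $\Delta$ in absolute value. Hence, a value $\alpha$ with $g_v(\alpha)>\min g_v+2\Delta$ is never a best response. Replacing $g_v$ by $\min\{g_v,\ \min g_v+2\Delta+1\}$ therefore changes neither the best responses nor the descent paths. After this replacement,

$$\max F-\min F\le n(2\Delta+1)+2|E|\le4n^2.$$

Suppose that there is no $\varepsilon$-slow path with $4n^2$ moves. Then any $4n^2$ consecutive moves decrease $F$ by more than $\varepsilon$, and so

$$T<4n^2\Big(\frac{4n^2}{\varepsilon}+1\Big).$$

For $t\ge8n^2$, the choice $\varepsilon=32n^4/t$ makes the right-hand side at most $t$. By Lemma 5.2,

$$\mathbb P(T\ge t)\le\frac{32\,\phi\,\kappa^{-2}n^7(q\Delta)^{2700(K+1)}}{t}.$$

This inequality also holds for $1\le t<8n^2$, because $\phi\ge1/2$ and $\kappa\le2$ make its right-hand side greater than one.

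We sum over $t=1,\dots,q^n$. Since $\sum_{t\le q^n}1/t\le nq$ and $32q\le(q\Delta)^6$, we obtain

$$\mathbb E\,T\le\phi\,\kappa^{-2}n^8(q\Delta)^{2706(K+1)}.$$

Finally, $K+1\le5\log_2\log_2n$ for $n\ge4$. □

No attempt has been made to optimize the constants.

## 6. Consequences for the DC algorithm and local Max-Cut.

We return to problem (1). Algorithm 1 is the DC algorithm [15] for this problem, in the form which selects breakpoints and slopes, and which keeps a coordinate whenever it is already optimal.

**Algorithm 1** DC algorithm for problem (1).

> **Data:** Starting points $\boldsymbol x\in\prod_jX_j$ and $\boldsymbol y\in\prod_iY_i$.
>
> **Step 1.** *Subgradient.* For each $i$, keep $y_i$ if it maximizes $y\,((W\boldsymbol x)_i+b_i)-\gamma_i(y)$ over $y\in Y_i$. Otherwise, replace it by a maximizer. Set $\boldsymbol\xi=W^T\boldsymbol y$.
>
> **Step 2.** *Convex subproblem.* For each $j$, keep $x_j$ if it minimizes $\varphi_j(s)-\xi_js$ over $s\in X_j$. Otherwise, replace it by a minimizer.
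>
> **Step 3.** *Stopping test.* If Step 2 did not change $\boldsymbol x$, then STOP. Otherwise, go to Step 1.

THEOREM 6.1. *Let problem* (1) *satisfy Assumptions* A1 *and* A2 *with $n=n_1+n_2\ge4$. Let $\boldsymbol b$ be deterministic, or random and independent of $W$. Then the following properties hold:*

(i) *The maximum number of iterations of Algorithm* 1, *over all starting points and all choices in Steps* 1 *and* 2, *has expectation at most*
$$1+\phi\,\kappa^{-2}n^8(q\Delta)^{C\log_2\log_2n}.$$

(ii) *The final point is critical.*

(iii) *If each $b_i$ has a density, then almost surely every possible final point is a local minimizer of $f$, and hence is Clarke stationary.*

*Proof.* The coordinates updated within one step are pairwise nonadjacent. Changing them one at a time thus gives a sequence of moves for function (4). Every iteration except the last contains at least one move, so there are at most $T+1$ iterations. Bound (11) does not depend on the functions $g_v$. Applying it conditionally on $\boldsymbol b$ proves (i).

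Step 1 gives $\boldsymbol\xi\in\partial f_2(\boldsymbol x)$ with $|\xi_j|\le\Delta$. By the requirement on the extreme slopes, $\varphi_j(s)-\xi_js$ attains its minimum over $\mathbb R$ at a breakpoint. The final point therefore minimizes $f_1(\boldsymbol x)-\boldsymbol\xi^T\boldsymbol x$ over $\mathbb R^{n_1}$. This means that $\boldsymbol\xi\in\partial f_1(\boldsymbol x)$, which proves (ii).

In case (iii), almost surely no number $(W\boldsymbol x)_i+b_i$, with $\boldsymbol x$ in the finite set $\prod_jX_j$, is a breakpoint of $\psi_i$. Then $f_2$ is affine with the gradient $\boldsymbol\xi$ near the final point. In this neighborhood, $f$ differs from $f_1(\boldsymbol x)-\boldsymbol\xi^T\boldsymbol x$ by a constant. Hence, the final point is a local minimizer. □

Without perturbed offsets, the spurious critical points discussed in [11] can persist.

*Example* 6.2. Let $\varphi(x)=\max\{-2x-2,\,0,\,x,\,2x-1\}$ and $f(x)=\varphi(x)-|wx|$, where $w\in(0,1)$. Started from $x=0$ and $y=1$, Algorithm 1 stops at once, because $w\in[0,1]=\partial\varphi(0)$. However, the slopes of $f$ on the two sides of zero are $w$ and $1-w$. Both are positive, so zero is not Clarke stationary for any such $w$.

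Finally, we consider local Max-Cut. A step of FLIP transfers one vertex to the other side of a cut, provided that this strictly increases the total weight of the cut edges.

COROLLARY 6.3. *Consider a graph with $n\ge4$ vertices and maximum degree $\Delta\ge1$, whose edge weights satisfy Assumption* A2. *The length of the longest run of FLIP, over all initial cuts and all pivoting rules, has expectation at most*

$$\phi\,n^8(2\Delta)^{C\log_2\log_2n}.$$

*This is $\phi\,n^{O(\log\log n)}$ for every graph. It is $\phi\,n^{O(1)}$ if $\Delta\le n^{a/\log\log n}$ for a fixed $a>0$.*

*Proof.* Represent a cut by $\boldsymbol z\in\{-1,1\}^V$. Its weight is $\frac12\sum_{\{u,v\}\in E}w_{uv}(1-z_uz_v)$. Thus, the steps of FLIP are exactly the moves for function (2) with $A_v=\{-1,1\}$, $g_v=0$, and the weights $-w_{uv}$. Apply Theorem 5.3 with $q=\kappa=2$. □

Since the functions $g_v$ are arbitrary, the same bound holds for single-flip descent in quadratic optimization over $\{-1,1\}^n$ with unperturbed linear terms.

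## 7. Conclusions.

We have bounded the expected time to exact termination of coordinate minimization with finitely many separated values per variable and independent bilinear weights of bounded density. The bound covers the DC algorithm for the polyhedral problems (1). For FLIP, it lowers the exponent on arbitrary graphs from $O(\sqrt{\log n})$ to $O(\log\log n)$, and it is polynomial for degrees up to $n^{O(1/\log\log n)}$.

The polynomial bound for all graphs remains open. In our proof, the factor $\log\log n$ enters the exponent at a single place: Theorem 4.1 uses one tree, whereas Lemma 4.3 distributes the repeated moves among $O(\log\log n)$ trees. It would also be of interest to extend the analysis to nonseparable first components and to bundle methods, whose steps are not sequences of coordinate moves.
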